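# Towards Understanding Rare-Feature Erasure in ℓ₂-Regularized Adam and Its Generalization Gap to AdamW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons of AdamW with ℓ₂-regularized Adam (ℓ₂-Adam) usually treat the latter as a minimizer of the ℓ₂-regularized loss. We show that, for fixed $\beta_1^2<\beta_2$ and Robbins–Monro step sizes, this description can be wrong by an exponential factor.

First, consider any model and a parameter whose data gradient is bounded by $G$ and is nonzero with conditional probability at most $p$ per step. Up to a stabilizer term, ℓ₂-Adam drives its magnitude below $(G/\lambda)\,p^{(1+o(1))\log(1/\beta_2)/(2p)}$ as $p\to0$. The exponent is optimal, whereas the regularized loss permits magnitude $pG/\lambda$.

Second, for randomly masked gradients and zero stabilizer, we identify the objective whose stationary points ℓ₂-Adam approaches. As $\beta_2\to1$, it discards exactly half an activation of each parameter per second-moment window.

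Third, we give a convex regression problem on which AdamW and the exact ℓ₂-regularized minimizer have vanishing excess risk, while ℓ₂-Adam has at least constant long-run excess risk for every $\lambda\ge0$. This result assumes batch size one, a polynomially small stabilizer, and $\beta_1\le\beta_2$ with $\beta_2\ge0.9$. The second-moment window must be shorter than the vocabulary size by a logarithmic factor.

**Index Terms.** AdamW, ℓ₂-regularized Adam, convergence, generalization, sparse gradients.

## 1 Introduction

AdamW was introduced because ℓ₂-Adam often generalizes worse than SGD, and decoupling the weight decay reduces the gap [2]. Zhou, Xie, Lin and Yan [1] explain the difference through the regularizers. In their analysis, AdamW has a penalty that varies across coordinates, while ℓ₂-Adam has the ordinary uniform penalty. They compare the two through PAC-Bayesian upper bounds, after replacing the second-moment estimate by the Hessian.

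Two issues remain. Upper bounds cannot show that one method has larger test error than another. Also, the second-moment estimate does not concentrate when a parameter is rarely active, as with the embedding of a rare token. Between activations, the estimate decays until the penalty gradient dominates it. The normalized update then moves the parameter towards zero at full speed, however small the penalty.

We determine the long-run outcome of this competition and its effect on test error. Our contributions are as follows.

1. **Erasure in any model.** Under bounded gradients, ℓ₂-Adam suppresses a parameter exponentially in the inverse of its activation probability, up to a stabilizer term (Theorem 1). With a negligible stabilizer, the number of embeddings it can maintain is only logarithmic in $1/\lambda$. AdamW has no such exponential barrier (Proposition 1).

2. **The objective of ℓ₂-Adam.** For masked gradients and zero stabilizer, ℓ₂-Adam has a coordinate-dependent quadratic penalty (Theorem 2). Let $\theta$ be the mean number of activations in $1/(1-\beta_2)$ steps. As $\beta_2\to1$, the penalty is multiplied by $\theta/(\theta-\frac12)_+$, which is infinite for $\theta\le\frac12$ (Theorem 3).

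3. **A gap that no penalty strength removes.** We separate the long-run test risks of the two methods on a convex problem, under the restrictions in the abstract (Theorem 4). The exact regularized minimizer generalizes well there. The gap is therefore caused by passing the penalty through Adam's moments.

## 2 Related Work

**Convergence analysis.** The guarantee for ℓ₂-Adam in [1] lets $1-\beta_1$ shrink with the target accuracy, so it concerns a different regime from ours. Xie and Li [3] characterize the limits of full-batch AdamW. Reddi et al. [4] use rare large gradients to make Adam fail. Dereich and Jentzen [5] introduce the mean update of Adam at a frozen iterate, which we also use. Dereich et al. [6] show that asymmetric noise biases its zeros, and bound this bias for large batches.

**Rare features.** The qualitative erasure mechanism is known. Yaguchi et al. [7] and Mehta et al. [8] connect it to sparsity in rectifier networks. The closest work is by Sabri [9], who bounds the update on a window in which the penalty dominates and derives the delay before erasure begins. We allow recurring activations with arbitrary bounded values and obtain the sharp long-run exponent.

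Kar [10] shows that adaptive methods underestimate rare output tokens. That theory treats one bias coordinate with periodic arrivals and no momentum. Our function $\varphi$ arises from the same two-valued gradient, with random arrivals and momentum.

**Generalization analysis.** Other accounts of AdamW use scale-freeness [11] or balanced rotation [12]. Zou et al. [13] separate full-batch Adam from gradient descent on a nonconvex network, and observe that the two agree on regularized convex problems. Tang et al. [14] show that mini-batch AdamW tolerates larger weight decay than ℓ₂-Adam, although both generalize in their model when tuned. Our lower bound covers every penalty strength.

## 3 Notation and Preliminaries

Let $g_k$ be the stochastic data gradient at $x_k$, and let $\mathcal F_k$ be the history before it is drawn. The initial point is fixed. Starting from $m_{-1}=v_{-1}=0$, both methods compute, coordinate by coordinate,

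$$m_k=\beta_1m_{k-1}+(1-\beta_1)\hat g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)\hat g_k^2,\qquad u_k=\frac{m_k}{\sqrt{v_k+\delta}},$$

with $0/0=0$. They differ as follows:

$$\begin{aligned}
\ell_2\text{-Adam:}\quad&\hat g_k=g_k+\lambda x_k,&&x_{k+1}=x_k-\eta_ku_k,\\
\text{AdamW:}\quad&\hat g_k=g_k,&&x_{k+1}=(1-\eta_k\lambda)x_k-\eta_ku_k.
\end{aligned}$$

As in [1], we omit bias correction. We use the common convention for $\beta_i$, which equals $1-\beta_i$ in [1]. The following assumptions apply unless stated otherwise.

**Assumption 1.** $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $\delta\ge0$.

**Assumption 2.** The steps $\eta_k>0$ are deterministic, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

Write $a=1-\beta_2$, $h=\log(1/\beta_2)$, $\gamma=\beta_1/\sqrt{\beta_2}$, and

$$\omega_j=(1-\beta_1)\beta_1^j,\qquad \kappa_j=\frac{(1-\beta_1)\gamma^j}{\sqrt a},\qquad K=\sum_{j\ge0}\kappa_j\ge1.$$

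Time averages are denoted by $\operatorname{Avg}_TY=\sum_{k<T}\eta_kY_k/\sum_{k<T}\eta_k$.

## 4 Convergence Analysis

In this section $\lambda>0$. The proofs are in Appendix C.

### 4.1 Results on Arbitrary Models

Here $x_k$ and $g_k$ denote a single coordinate. Its gradient may depend on all other parameters in any way.

**Theorem 1.** *Suppose that $|g_k|\le G$ and $\mathbb P(|g_k|>s\mid\mathcal F_k)\le p$, where $G>0$ and $s\ge0$. Let $\tau$ be a positive integer such that*

$$\beta_1^\tau\le\tfrac12,\qquad(1-p)^\tau>7Kp.\tag{1}$$

*Then ℓ₂-Adam satisfies, almost surely,*

$$\limsup_k|x_k|\le\rho:=\frac{G\beta_2^{\tau/2}+\sqrt\delta+2s}{\lambda}.$$

*With a constant step $\eta$ in place of Assumption 2, $\limsup_k\mathbb E(|x_k|-\rho)_+\le C\eta$, where $C$ depends only on $\beta_1,\beta_2,p,\tau$.*

For fixed $\beta_1,\beta_2$ and $p\to0$, the largest admissible $\tau$ gives

$$\beta_2^{\tau/2}=p^{(1+o(1))h/(2p)}.$$

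The bound is already strong at default settings. For $(\beta_1,\beta_2)=(0.9,0.999)$, $s=0$ and $p=10^{-4}$, we may take $\tau=38000$. Then $\lambda\rho\le6\cdot10^{-9}G+\sqrt\delta$, while the regularized minimizer can have $\lambda|x|=10^{-4}G$.

**Corollary 1.** *Suppose that a model contains an embedding table, that its batches are i.i.d., and that each batch looks up at most $m$ rows. Assume that the data gradients of table entries are bounded by $G$ and vanish on rows not looked up. Fix $\rho>0$ with $\sqrt\delta\le\lambda\rho/2$. Under ℓ₂-Adam, almost surely all but at most*

$$m\left\lceil\max\left\{\frac2h\log\frac{2G}{\lambda\rho},\ 29K,\ \frac1{1-\beta_1}\right\}\right\rceil$$

*rows satisfy $\limsup_k\|\mathrm{row}_k\|_\infty\le\rho$.*

This count does not depend on the table size or the data distribution. In contrast, AdamW responds at least linearly to the frequency of a persistent signal.

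**Proposition 1.** *Suppose that $|g_k|\le G$. Whenever $x_k<x^\circ$, suppose also that $g_k\le0$ and $\mathbb P(g_k\le-g_*\mid\mathcal F_k)\ge p$, where $g_*>0$. Then AdamW satisfies, almost surely,*

$$\liminf_kx_k\ge\min\left\{x^\circ,\ \frac{p\,g_*}{\lambda\sqrt{G^2+\delta}}\right\}.$$

### 4.2 Results on Masked Gradients

When all the noise comes from which parameters are active, the objective of ℓ₂-Adam can be identified exactly.

**Assumption 3.** The stabilizer is $\delta=0$, and the loss $F$ has a bounded Lipschitz gradient. Moreover $g_{k,i}=B_{k,i}\,\partial_iF(x_k)/p_i$, where the binary vectors $B_k$ are i.i.d. and $\mathbb P(B_{k,i}=1)=p_i\in(0,1)$.

The coordinates of a mask may be dependent. One example is $F(x)=\sum_cp_c\ell_c(x_c)$ with one row $c$ sampled per step. The row losses may be nonconvex.

For i.i.d. Bernoulli$(p)$ variables $B_0,B_1,\dots$, put $M=\sum_j\omega_jB_j$ and $N=a\sum_j\beta_2^jB_j$. If the gradient equals $\alpha$ on inactive steps and $\alpha'$ on active steps, the mean update is

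$$U_p(\alpha,\alpha')=\mathbb E\,\frac{\alpha(1-M)+\alpha'M}{\sqrt{\alpha^2(1-N)+\alpha'^2N}}.\tag{2}$$

The *effective frequency* $\varphi(p)$ is the unique $q\in(0,1)$ with $U_p(q,q-1)=0$. Lemma 4 shows that it is well defined.

**Theorem 2.** *Under Assumption 3, define*

$$\Phi(x)=F(x)+\frac\lambda2\sum_i\frac{p_i}{\varphi(p_i)}x_i^2.$$

*Then ℓ₂-Adam satisfies $\operatorname{Avg}_T\|\nabla\Phi(x)\|^2\to0$ almost surely. If $F$ is convex, $x_k$ converges almost surely to the minimizer of $\Phi$.*

**Theorem 3.** *(a) For fixed $\beta_1,\beta_2$ and $p\to0$,*

$$\log\frac1{\varphi(p)}=(1+o(1))\frac{h}{2p}\log\frac1p.$$

*(b) If $\beta_1$ is fixed, $\beta_2\to1$ and $p/(1-\beta_2)\to\theta\in(0,\infty)$, then*

$$\frac{\varphi(p)}{1-\beta_2}\longrightarrow\left(\theta-\frac12\right)_+.$$

For $F(x)=-pGx$, Theorem 2 gives the limit $\varphi(p)G/\lambda$. Part (a) therefore shows that the exponent in Theorem 1 is optimal.

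Part (b) says that half an activation per window is lost. This has the form of absolute discounting in language modeling [15], here produced by the optimizer. The limiting cutoff $p=(1-\beta_2)/2$ does not depend on $\lambda$, $\beta_1$ or the loss.

## 5 Generalization Analysis

Erasure can be weakened by making $\lambda$ exponentially small. We now show that this remedy fails when other features need regularization.

**Data.** Let the vocabulary size be $V$, and put $n=V^4$ and $d=4n$. Fix any $e^*\in\{\pm1\}^V$. An example consists of a uniform token $c\in[V]$, a uniform vector $z\in\{\pm1\}^d$, and the label $y=e_c^*+\varepsilon$. The noise $\varepsilon$ equals $0,1,-1$ with probabilities $\frac34,\frac18,\frac18$. The variables $c,z,\varepsilon$ are independent.

**Model.** For $x=(e,w)$, the prediction is $e_c+\langle\bar w,z\rangle$, where $\bar w=w/\sqrt d$. Thus the token feature and the irrelevant feature vector both have unit norm. The excess squared test error is

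$$\mathcal R(x)=\frac1V\|e-e^*\|^2+\|\bar w\|^2.$$

**Training.** We draw $n$ independent examples. The loss $F$ is their average Huber loss, whose derivative in the residual is $\psi(r)=\max\{-1,\min\{r,1\}\}$. Each step samples one training example uniformly with replacement.

**Theorem 4.** *There is an absolute constant $c_*>0$ such that, with probability tending to one over the training set as $V\to\infty$, the following statements hold. The initialization, the steps satisfying Assumption 2, and $\delta\in[0,n^{-4}]$ are arbitrary.*

*(a) For fixed $\beta_1,\beta_2$ and $V\ge V_0(\beta_1,\beta_2)$, AdamW with $\lambda=1/(10V)$ satisfies*

$$\limsup_k\mathcal R(x_k)\le2V^{-2/3}\quad\text{almost surely}.$$

*(b) The minimizer of $F(x)+\frac\lambda2\|x\|^2$ with $\lambda=V^{-2}$ has $\mathcal R=O(V^{-2})$.*

*(c) For every $\lambda\ge0$, and all $0\le\beta_1\le\beta_2$ with $0.9\le\beta_2\le1-20(\log V)/V$, ℓ₂-Adam satisfies*

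$$\liminf_T\operatorname{Avg}_T\mathcal R(x)\ge c_*\quad\text{almost surely}.$$

Part (c) includes unregularized Adam and allows the momentum parameters to depend on $V$. The proof, in Appendix D, shows that the two failure regimes meet. A penalty $\lambda\ge V^{-7}$ erases every token, and a smaller penalty cannot stop the irrelevant features from responding to label noise.

## 6 Conclusion

On rarely active parameters, ℓ₂-Adam can regularize exponentially more strongly than its nominal objective does. This can produce a test-risk gap to AdamW on a convex problem, even when the nominal objective has a good minimizer.

The results concern long-run behavior. Theorem 4 does not exclude success through early stopping, a large stabilizer, large batches, or a second-moment window longer than the vocabulary. An exact objective for general mini-batch noise is not claimed.

---

Appendix A describes the proof technique, and Appendix B states five lemmas. Appendices C and D prove the results of Sections 4 and 5. Appendix E proves the lemmas.

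## Appendix A: Discussion of the Proof Technique

The averaging and barrier arguments below are standard in stochastic approximation [16]. The main step is to bound the update along every trajectory by a function of recent activation indicators alone. This removes the architecture from the analysis. The half-activation law follows from a differential identity for the Laplace transform of the limiting second moment, which has the classical generalized Dickman distribution.

## Appendix B: Auxiliary Lemmas

For a sequence $\mathbf g=(g^{(0)},g^{(1)},\dots)$ indexed by lag, define

$$\|\mathbf g\|_a^2=a\sum_j\beta_2^j(g^{(j)})^2,\qquad u(\mathbf g)=\sum_j\frac{\omega_jg^{(j)}}{\sqrt{\|\mathbf g\|_a^2+\delta}}.$$

Then $u_k=u(\hat g_k,\dots,\hat g_0,0,\dots)$.

**Lemma 1.** *The $j$-th summand of $u(\mathbf g)$ has magnitude at most $\kappa_j$. In particular, $|u|\le K$, and lags beyond $L$ contribute at most $K\gamma^{L+1}$. If $\mathbf g'\ne0$, then*

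$$|u(\mathbf g)-u(\mathbf g')|\le2K\|\mathbf g-\mathbf g'\|_a/\|\mathbf g'\|_a.$$

AdamW has bounded iterates, since $|x_{k+1}|\le\max\{|x_k|,K/\lambda\}$ once $\eta_k\lambda\le1$. Hence both methods satisfy $x_k-x_{k-L}\to0$ for each fixed $L$, at a deterministic rate. We write $o_k(1)$ for terms that vanish as $k\to\infty$ with everything else fixed.

**Lemma 2.** *If the $D_k$ are uniformly bounded and $\mathcal F_{k+1}$-measurable, then $\sum_{k\ge L}\eta_k(D_k-\mathbb E[D_k\mid\mathcal F_{k-L}])$ converges almost surely.*

**Lemma 3.** *Suppose that $\sum\eta_k(f_k-\mu)$ converges for some $\mu>0$. Suppose also that, for all large $k$,*

$$X_{k+1}\le\begin{cases}X_k-\eta_kf_k,&X_k>\rho,\\ \rho+C\eta_k,&X_k\le\rho.\end{cases}$$

*Then $\limsup_kX_k\le\rho$.*

By Lemma 2, the first hypothesis holds almost surely when $f_k$ is a fixed bounded function of the last $L+1$ terms of an i.i.d. sequence and has positive mean.

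**Lemma 4.** *For $p\in(0,1)$, $\varphi(p)$ exists and is unique. The function $U_p$ is bounded, is continuous away from the origin, and has the sign of $(1-\varphi(p))\alpha+\varphi(p)\alpha'$.*

**Lemma 5.** *Let $S=\sum_j\beta_2^jB_j$, where the $B_j$ are i.i.d. Bernoulli$(p)$. For $r\ge0$,*

$$\mathbb Ee^{-rS}\le(1+r)^{-p/h}.$$

*Consequently, $\mathbb ES^{-1}\le h/(p-h)$ when $p>h$. If $a\to0$ and $p/a\to\theta$, then locally uniformly in $r$,*

$$\mathbb Ee^{-rS}\to\Lambda(r):=\exp\left(-\theta\int_0^r\frac{1-e^{-y}}y\,dy\right).$$

## Appendix C: Proofs of the Results in Section 4

### C.1 Proof of Theorem 1

**Step 1. Comparison with the activation pattern.** Enlarge the probability space and add artificial activations until each step has conditional activation probability exactly $p$. This gives i.i.d. Bernoulli$(p)$ variables $B_k\ge\mathbf 1\{|g_k|>s\}$.

By (1), we can choose $L\ge\tau$ so that

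$$f_k=\tfrac17\mathbf 1\{B_k=\dots=B_{k-\tau+1}=0\}-\sum_{j=0}^L\kappa_jB_{k-j}-K\gamma^{L+1}$$

has positive mean.

Since $|x_{k-j}-x_k|\le K\sum_{i=k-j}^{k-1}\eta_i$, there are deterministic numbers $\epsilon_k$ that bound both

$$\max_{j\le L}|x_{k-j}-x_k|\qquad\text{and}\qquad\|(x_{k-j}-x_k)_{j\le k}\|_a.$$

Under Assumption 2, dominated convergence gives $\epsilon_k\to0$. For a constant step, $\epsilon_k\le C\eta$.

We claim that, for $k\ge L$,

$$x_k>\max\{\rho,100\epsilon_k\}\quad\Longrightarrow\quad u_k\ge f_k.\tag{3}$$

Put $A=\lambda x_k$, so that $s\le A/2$. At an inactive lag $j\le L$ we have $\hat g_{k-j}\ge0.99A-s>0$. Lemma 1 bounds the active lags and the lags beyond $L$ by the negative terms of $f_k$.

If the last $\tau$ steps are inactive, Minkowski's inequality gives

$$\sqrt{v_k+\delta}\le1.01A+s+G\beta_2^{\tau/2}+\sqrt\delta\le2.01A-s.$$

These $\tau$ lags then contribute at least

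$$(1-\beta_1^\tau)\frac{0.99A-s}{2.01A-s}\ge\frac12\cdot\frac{0.49}{1.51}>\frac17.$$

This proves (3).

**Step 2. Vanishing steps.** Lemma 3 and (3) give $\limsup x_k\le\rho$. The same argument applies to $-x_k$.

**Step 3. Constant steps.** Consider the last time at which the premise of (3) failed. For $k>L$, this gives

$$x_k\le\max\left\{x_L-\eta\sum_{i=L}^{k-1}f_i,\quad\rho+C\eta+\eta\max_{0\le m\le k-L}\left(-\sum_{i=k-m}^{k-1}f_i\right)\right\}.$$

The $f_i$ are independent within each residue class modulo $L+1$. By Hoeffding's inequality, a sum of $m$ consecutive terms is below $-y$ with probability at most $Ce^{-c(m+y)}$ for $y\ge0$.

Hence the positive part of the first entry tends to zero in expectation, and the inner maximum has bounded expectation. Applying the same argument to $-x_k$ finishes the proof. □

### C.2 Proof of Corollary 1

Let $\tau$ be the ceiling in the statement. The lookup probabilities sum to at most $m$, so at most $m\tau$ of them exceed $1/\tau$.

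For the other rows, apply Theorem 1 with $p=1/\tau$ and $s=0$. Condition (1) holds because $\beta_1^\tau\le e^{-1}$ and $(1-1/\tau)^\tau\ge1/4>7K/\tau$. Finally, $G\beta_2^{\tau/2}+\sqrt\delta\le\lambda\rho$. □

### C.3 Proof of Proposition 1

By thinning, construct i.i.d. Bernoulli$(p)$ variables such that $B_k=1$ and $x_k<x^\circ$ imply $g_k\le-g_*$. Fix $\rho$ below the claimed bound.

For large $k$, the inequality $x_k<\rho$ implies $x_{k-j}<x^\circ$ for all $j\le L$. Since $v_k\le G^2$, it also implies

$$-u_k-\lambda x_k\ge\frac{g_*}{\sqrt{G^2+\delta}}\sum_{j\le L}\omega_jB_{k-j}-K\gamma^{L+1}-\lambda\rho.$$

The right side has positive mean for large $L$. Apply Lemma 3 to $-x_k$ at level $-\rho$. □

### C.4 Proof of Theorem 2

**Step 1. Boundedness and descent direction.** Let $G$ bound all stochastic gradient coordinates. Apply (3) with $s=G$ and $p=0$. Then $f_k$ is a positive constant, so the iterates remain in a deterministic compact set.

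Put $\alpha_i=\lambda x_i$ and $\alpha_i'=\lambda x_i+\partial_iF(x)/p_i$. Then

$$\partial_i\Phi(x)=\frac{p_i}{\varphi(p_i)}\big[(1-\varphi(p_i))\alpha_i+\varphi(p_i)\alpha_i'\big].$$

By Lemma 4, the function

$$H(x)=\sum_i\partial_i\Phi(x)\,U_{p_i}(\alpha_i,\alpha_i')$$

is nonnegative and vanishes exactly where $\nabla\Phi=0$. It is continuous, because $\partial_i\Phi$ vanishes at the only discontinuity of the bounded function $U_{p_i}$.

**Step 2. Freezing the iterate.** Fix an even $L$ and put $x'=x_{k-L}$. For coordinate $i$, let $\mathbf g$ be the actual history of $\hat g$. Let $\mathbf g'$ use the same masks at lags $0,\dots,L$, with gradients evaluated at $x'$, and set its remaining entries to zero. Then

$$\|\mathbf g-\mathbf g'\|_a\le C\beta_2^{L/2}+o_k(1).$$

Here and below, the constants do not depend on $L$. If both mask values occur at lags $0,\dots,L/2$, then

$$\|\mathbf g'\|_a\ge\sqrt a\,\beta_2^{L/4}\max\{|\alpha_i|,|\alpha_i'|\}\ge c\beta_2^{L/4}|\partial_i\Phi(x')|.$$

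Let $E_{k,i}$ be the event that only one value occurs. Lemma 1 yields

$$|\partial_i\Phi(x')|\,|u(\mathbf g)-u(\mathbf g')|\le C\beta_2^{L/4}+C\mathbf 1_{E_{k,i}}+o_k(1).$$

The probability of $E_{k,i}$ tends to zero as $L\to\infty$. The same estimate compares $\mathbf g'$ with the infinite frozen sequence in (2).

Thus, for any $\epsilon>0$ and sufficiently large $L$, there are bounded $\mathcal F_{k+1}$-measurable variables $D_k$ with

$$\langle\nabla\Phi(x_k),u_k\rangle\ge D_k-o_k(1),\qquad\mathbb E[D_k\mid\mathcal F_{k-L}]\ge H(x_{k-L})-\epsilon.$$

**Step 3. Summation.** Smoothness, uniform continuity of $H$ and Lemma 2 give, for large $k$,

$$\Phi(x_{k+1})\le\Phi(x_k)-\eta_k\big(H(x_k)-2\epsilon+\xi_k\big),\tag{4}$$

where $\sum\eta_k\xi_k$ converges almost surely. Summing and letting $\epsilon\to0$ along a sequence gives $\operatorname{Avg}_TH\to0$. Compactness then gives $\operatorname{Avg}_T\|\nabla\Phi\|^2\to0$.

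If $F$ is convex, then $\Phi$ is strongly convex. For any $\rho>0$, choose $\epsilon$ so that $H\ge3\epsilon$ on the part of the compact set where $\Phi-\min\Phi\ge\rho$. Lemma 3 and (4) give $\limsup(\Phi(x_k)-\min\Phi)\le\rho$. Since $\rho$ is arbitrary, the iterates converge. □

### C.5 Proof of Theorem 3

Write $U(q)=U_p(q,q-1)$, which has the sign of $q-\varphi(p)$. Its integrand is $P-Q$, where

$$P=\frac{q(1-M)}{\sqrt{q^2(1-N)+(1-q)^2N}},\qquad Q=\frac{(1-q)M}{\sqrt{q^2(1-N)+(1-q)^2N}}.$$

Lemma 1 gives $P\le K$ and $\mathbb EQ\le Kp$.

**Step 1. Part (a).** Let $\tau$ be the largest integer satisfying (1), and take $q=\beta_2^{\tau/2}$. If $B_0=\dots=B_{\tau-1}=0$, then $M\le1/2$ and $N\le q^2$, so $P\ge1/(2\sqrt2)$. Condition (1) gives $U(q)>0$. Hence $\varphi(p)\le\beta_2^{\tau/2}$.

Next take

$$\tau'=\lceil p^{-1}\log(2K/p)\rceil,\qquad q=\tfrac14p\sqrt a\,\beta_2^{\tau'/2}.$$

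Since $q\le1/2$, we have $Q\ge M$, so $\mathbb EQ\ge p$. If some $B_j=1$ with $j<\tau'$, then $P\le p/2$. Therefore

$$U(q)\le p/2+K(1-p)^{\tau'}-p\le0,$$

and $\varphi(p)\ge q$. Both $\tau$ and $\tau'$ equal $(1+o(1))p^{-1}\log(1/p)$, which proves (a).

**Step 2. The limiting mean update.** Fix $t>0$ and put $W=at^2+(1-2at)S$, with $S$ as in Lemma 5. Then

$$\frac{U(at)}{\sqrt a}=t\,\mathbb EW^{-1/2}-\frac pa\sum_j\omega_j\,\mathbb E[W^{-1/2}\mid B_j=1].\tag{5}$$

We use the identity $W^{-1/2}=\pi^{-1/2}\int_0^\infty r^{-1/2}e^{-rW}dr$. Define

$$I=\pi^{-1/2}\int_0^\infty r^{-1/2}\Lambda(r)\,dr,\qquad J=\pi^{-1/2}\int_0^\infty r^{-1/2}e^{-r}\Lambda(r)\,dr.$$

For fixed $j$,

$$\mathbb E[e^{-rS}\mid B_j=1]=\frac{e^{-r\beta_2^j}\,\mathbb Ee^{-rS}}{1-p(1-e^{-r\beta_2^j})}\longrightarrow e^{-r}\Lambda(r).$$

The left side is at most $e^{-r\beta_2^j}$, so each conditional expectation in (5) tends to $J$. It is also at most $2\beta_2^{-j/2}$ for small $a$. Since $\beta_1$ is fixed, dominated convergence shows that the subtracted term in (5) tends to $\theta J$.

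**Step 3. The discount.** As $r\to\infty$, we have $\Lambda(r)\asymp r^{-\theta}$.

If $\theta\le1/2$, then $I=\infty$. By Fatou's lemma, (5) is eventually positive for every $t>0$. Thus $\varphi(p)/a\to0$.

If $\theta>1/2$, the bound in Lemma 5 and dominated convergence give $\mathbb EW^{-1/2}\to I<\infty$. Since $r\Lambda'(r)=-\theta(1-e^{-r})\Lambda(r)$, integration by parts gives

$$\theta(I-J)=-\pi^{-1/2}\int_0^\infty r^{1/2}\Lambda'(r)\,dr=\frac I2.$$

Hence (5) tends to $I(t-\theta+\frac12)$. Its sign changes at $t=\theta-\frac12$, which proves (b). □

## Appendix D: Proofs of the Results in Section 5

### D.1 Properties of the Training Set

Index the examples by $t$, and let $Z$ be the matrix with rows $z_t$. We use the Bai–Yin theorem [17]. For i.i.d. centered entries of unit variance and finite fourth moment, and $n/d\to y\in(0,1)$, it states that the extreme singular values of $Z/\sqrt d$ tend almost surely to $1\pm\sqrt y$.

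Together with Chernoff's inequality, it shows that the following properties hold with probability tending to one.

- The singular values of $Z/\sqrt d$ lie in $[1/3,2]$.
- Every token–noise pair occurs within a factor $1\pm1/V$ of its expected count.

Fix such a training set. Token $c$ occurs $n_c=(1+O(1/V))V^3$ times, and

$$\frac1n\sum_t\langle\xi,z_t\rangle^2\le16\|\xi\|^2\qquad\text{for all }\xi.\tag{6}$$

Put $\Delta=e-e^*$. The residual of example $t$ is $r_t=\Delta_{c_t}+\langle\bar w,z_t\rangle-\varepsilon_t$. Let $t_k$ be the sampled index, and define

$$\psi_k=\psi(r_{t_k}(x_k)),\qquad N_k=a\sum_{j\le k}\beta_2^j\psi_{k-j}^2\le1.$$

All coordinates of the data gradient in $w$ have equal magnitude. The update computed from these gradients alone is therefore

$$\tilde u_k=\sum_{j\le k}q_{k,j}z_{t_{k-j}},\qquad q_{k,j}=\frac{\omega_j\psi_{k-j}}{\sqrt{N_k+d\delta}},\qquad|q_{k,j}|\le\kappa_j.\tag{7}$$

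### D.2 Proof of Theorem 4(a)

Constants in this subsection may depend on $\beta_1,\beta_2$.

**Step 1. Irrelevant features.** For AdamW, (7) is the exact update. Thus $w_k=o_k(1)+\sum_t\alpha_{k,t}z_t$, where the first term is the decayed initialization. For large $k$,

$$|\alpha_{k+1,t}|\le(1-\eta_k\lambda)|\alpha_{k,t}|+\eta_k\sum_j\kappa_j\mathbf 1\{t_{k-j}=t\}.$$

Truncate the sum and apply Lemma 3 at any level above $K/(n\lambda)$. This gives $\limsup|\alpha_{k,t}|\le K/(n\lambda)$, and hence

$$\limsup_k\|\bar w_k\|\le\frac{2K}{\lambda\sqrt n}=\frac{20K}V.$$

Put $\rho=V^{-1/3}$. By (6), at every sufficiently late step only $O(V^{8/3})$ examples have $|\langle\bar w_k,z_t\rangle|>\rho/2$.

**Step 2. Token weights.** Fix $c$ and put $p=n_c/n$. Among the noiseless examples of token $c$, let $T_k$ contain the $\lceil2n_c/3\rceil$ with smallest $|\langle\bar w_k,z_t\rangle|$, breaking ties by index. Step 1 shows that all these values are eventually at most $\rho/2$.

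Set $A_k=\mathbf 1\{t_k\in T_k\}$ and $B_k=\mathbf 1\{c_{t_k}=c\}$. The set $T_k$ is $\mathcal F_k$-measurable and has fixed size, so the pairs $(A_k,B_k)$ are i.i.d.

Choose $J$ with $\sum_{j\le J}\kappa_j\ge0.9K$, and let $L=\lceil\sqrt V\rceil$. Suppose that $k$ is large and $\Delta_{k,c}>\rho$. At every lag $j\le L$ with $A_{k-j}=1$, the gradient of $e_c$ is at least $\rho/3$.

If such a lag has $j\le J$ and is the only visit to $c$ in the window, its contribution to the update is at least

$$\kappa_j\left(1+\frac{9(\beta_2^{L+1}+\delta)}{a\beta_2^J\rho^2}\right)^{-1/2}\ge0.9\kappa_j$$

for large $V$. Since $e_{k,c}>-1$, we obtain

$$\begin{aligned}u_{k,c}+\lambda e_{k,c}\ge{}&0.9\sum_{j\le J}\kappa_jA_{k-j}\,\mathbf 1\Big\{\sum_{i\le L}B_{k-i}=1\Big\}\\&-\sum_{j\le L}\kappa_j(B_{k-j}-A_{k-j})-K\gamma^{L+1}-\lambda.\end{aligned}$$

The right side has mean at least

$$Kp\left(0.54(1-p)^L-\tfrac13\right)-K\gamma^{L+1}-\frac1{10V},$$

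which is positive for large $V$. Lemma 3 and the symmetric argument give $\limsup|\Delta_{k,c}|\le\rho$. With Step 1, this proves (a). □

### D.3 Proof of Theorem 4(b)

Stationarity in $w$ and $|\psi|\le1$ give $\|w\|\le2/(\lambda\sqrt n)=2$. Hence $\|\bar w\|\le V^{-2}$ and $\sum_t\langle\bar w,z_t\rangle^2\le16$.

Stationarity in $e_c$ says that $\Delta_c$ is the zero of the increasing function

$$\xi\longmapsto\frac1{n_c}\sum_{t:c_t=c}\psi(\xi+\langle\bar w,z_t\rangle-\varepsilon_t)+\frac{\lambda n}{n_c}(e_c^*+\xi).$$

For $\xi\in[0,1]$, we have $\psi(\xi-\varepsilon)\ge-\varepsilon+\xi\mathbf 1\{\varepsilon=0\}$. The count estimates therefore bound the function below by $0.7\xi-O(1/V)$. The symmetric bound holds on $[-1,0]$. Thus $|\Delta_c|=O(1/V)$, proving (b). □

### D.4 Proof of Theorem 4(c)

Since $\beta_1\le\beta_2$, we have $\gamma\le\sqrt{\beta_1}$ and $K\le2/\sqrt a\le2\sqrt V$.

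**Step 1. Large penalties.** Suppose that $\lambda\ge V^{-7}$. Apply Theorem 1 to each $e_c$ with $G=1$, $s=0$, $p=2/V$ and $\tau=V$. Condition (1) holds for large $V$, and

$$\limsup_k|e_{k,c}|\le V^7(V^{-10}+V^{-8})\le\tfrac12.$$

Thus $\liminf\mathcal R(x_k)\ge1/4$. From now on, assume $\lambda<V^{-7}$.

**Step 2. A quantity with zero average.** Choose $\nu$ with $\langle\nu,z_t\rangle=\varepsilon_t$ for all $t$ and $\|\nu\|\le3/2$. This is possible by the singular value bound.

Let $r_0=1/128$. Fix a smooth function $\chi$ equal to one on $[0,r_0/2]$ and zero on $[r_0,\infty)$. Define

$$\Psi(\bar w)=\chi(\|\bar w\|)\langle\nu,\bar w\rangle,\qquad D_k=-\langle\nabla\Psi(\bar w_k),u_k^w\rangle,$$

where $u_k^w$ is the update in $w$. We have $\|\nabla\Psi\|\le C_0$ for an absolute constant $C_0$. Taylor's formula gives

$$\Psi(\bar w_{k+1})-\Psi(\bar w_k)=\eta_kD_k/\sqrt d+O(\eta_k^2).$$

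Since $\Psi$ is bounded,

$$\operatorname{Avg}_TD\to0.\tag{8}$$

**Step 3. A lower bound on the second moment.** For any $\Delta_c$, at most one noise value satisfies $|\Delta_c-\varepsilon|<1/2$. Thus at least a fifth of the examples have $|\Delta_{c_t}-\varepsilon_t|\ge1/2$.

If $\|\bar w\|\le2r_0$, then (6) shows that at most a sixteenth have $|\langle\bar w,z_t\rangle|>1/4$. In that case at least $\lceil n/8\rceil$ residuals have magnitude at least $1/4$, whatever $e$ is.

Let $I_k$ indicate that $t_k$ is among the $\lceil n/8\rceil$ examples with largest absolute residual at $x_k$, breaking ties by index. These indicators are i.i.d., with mean at least $1/8$. For a window length $L$ chosen below, put

$$W_k=a\sum_{j\le L}\beta_2^jI_{k-j},\qquad\zeta_k=W_k^{-1/2}\mathbf 1\{W_k\ge\beta_2^L\},$$

with $\zeta_k=0$ when the indicator vanishes.

Extend $W_k$ to an infinite sum $W_\infty$ using independent copies. Then $W_\infty\le W_k+\beta_2^{L+1}$. Since $\beta_2\ge0.9$, Lemma 5 gives

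$$\mathbb EW_\infty^{-1}\le\frac{h/a}{1/8-h}\le60.$$

Consequently,

$$\mathbb E\zeta_k^2\le120,\qquad\mathbb P(W_k<\beta_2^L)\le120\beta_2^L.\tag{9}$$

Both bounds also hold conditionally on $\mathcal F_{k-L}$.

Suppose that $k$ is large, $\|\bar w_k\|\le r_0$ and $W_k\ge\beta_2^L$. Then $N_k\ge W_k/16$. In each coordinate of $w$, the penalty history has $\|\cdot\|_a$-norm at most $\lambda\sqrt d$, and the data history has norm $\sqrt{N_k/d}$. Lemma 1 gives

$$|q_{k,j}|\le4\omega_j\zeta_k,\qquad\|u_k^w-\tilde u_k\|\le8K\lambda d^{3/2}\zeta_k.\tag{10}$$

**Step 4. Small risk forces positive drift.** Let $\epsilon_0\le r_0^2/16$ be a small absolute constant. Put $x'=x_{k-L}$, and call step $k$ *good* if $\mathcal R(x')\le\epsilon_0$.

Call example $t$ *disturbed* if $|\Delta'_{c_t}+\langle\bar w',z_t\rangle|>1/4$. By (6) and the token counts, the mean square of this quantity is at most $32\mathcal R(x')$. At a good step, the disturbed fraction is therefore at most $\vartheta=512\epsilon_0$.

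For $t=t_{k-j}$, define

$$Y_{k,j}=\begin{cases}\frac13\mathbf 1\{\varepsilon_t\ne0,\ t\text{ undisturbed}\}-4\zeta_k\mathbf 1\{t\text{ disturbed}\},&k\text{ good},\\[2pt]-4\zeta_k|\langle\nabla\Psi(\bar w'),z_t\rangle|,&\text{otherwise}.\end{cases}$$

We claim that

$$D_k\ge\sum_{j\le L}\omega_jY_{k,j}-E_k-o_k(1),\tag{11}$$

where

$$E_k=8C_0K\lambda d^{3/2}\zeta_k+C_0K\gamma^{L+1}\sqrt d+(C_0K\sqrt d+1)\mathbf 1\{W_k<\beta_2^L\}.$$

There are three cases for large $k$.

- If $\|\bar w_k\|>r_0$, then $D_k=0$ and the step is not good. All $Y_{k,j}$ are nonpositive.
- If $W_k<\beta_2^L$, the last term of $E_k$ suffices, since $|D_k|\le C_0K\sqrt d$.
- Otherwise, (7) and (10) apply. They give (11) directly when the step is not good. At a good step, $\nabla\Psi(\bar w_k)=\nu$, so lag $j$ contributes $-q_{k,j}\varepsilon_t$. This is zero for noiseless examples and at least $-4\omega_j\zeta_k$ for disturbed ones. For the remaining examples, $-\psi_{k-j}\varepsilon_t\ge1/2$ and $N_k+d\delta\le2$, so it is at least $\omega_j/3$.

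Now condition on $\mathcal F_{k-L}$. Each index $t_{k-j}$ with $j\le L$ is uniform. By (9) and Cauchy–Schwarz, the sum in (11) has conditional mean at least

$$\tfrac13(1-\beta_1^{L+1})(\tfrac15-\vartheta)-44\sqrt\vartheta\ge\tfrac1{20}$$

at good steps, provided $\epsilon_0$ is small and $L$ is large. At other steps, (6) bounds its conditional mean below by $-176C_0$.

Finally, $K\lambda d^{3/2}\le16V^{-1/2}$. Taking first $V$ and then $L$ large gives $\mathbb E[E_k\mid\mathcal F_{k-L}]\le1/40$.

**Step 5. Averaging.** Let $b_T$ be the $\eta$-weighted fraction of steps before $T$ that are not good. Lemma 2, (8) and (11) imply

$$0\ge\limsup_T\left(\frac{1-b_T}{20}-176C_0b_T-\frac1{40}\right).$$

Thus $\liminf b_T$ is at least an absolute positive constant. At every sufficiently late step that is not good, $\mathcal R(x_k)\ge\epsilon_0/2$. Together with Step 1, this proves (c). □

## Appendix E: Proofs of the Auxiliary Lemmas

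### E.1 Proof of Lemma 1

The bound on the $j$-th summand follows from $\|\mathbf g\|_a\ge\sqrt a\,\beta_2^{j/2}|g^{(j)}|$.

Let $A(\mathbf g)=\sum_j\omega_jg^{(j)}$, so that $|A(\mathbf g)|\le K\|\mathbf g\|_a$. Let $D,D'$ be the two denominators. Since $|D-D'|\le\|\mathbf g-\mathbf g'\|_a$,

$$|u(\mathbf g)-u(\mathbf g')|\le\frac{|A(\mathbf g-\mathbf g')|+|u(\mathbf g)|\,|D-D'|}{D'}\le\frac{2K\|\mathbf g-\mathbf g'\|_a}{\|\mathbf g'\|_a}.\qquad\square$$

### E.2 Proof of Lemma 2

Split the series by residue modulo $L+1$. Each subseries is a martingale that is bounded in $L^2$, because $\sum\eta_k^2<\infty$. □

### E.3 Proof of Lemma 3

If $X_k>\rho$ for all large $k$, summation gives $X_k\to-\infty$, a contradiction. Thus $X_k\le\rho$ infinitely often.

For large $k$, let $m<k$ be the last such time. Then

$$X_k\le\rho+C\eta_m-\sum_{i=m+1}^{k-1}\eta_i(f_i-\mu).$$

As $k\to\infty$ we have $m\to\infty$, and the last two terms vanish. □

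### E.4 Proof of Lemma 4

Almost surely, $N\in(0,1)$. Lemma 1 and dominated convergence give boundedness and continuity away from the origin. The function $U_p$ is odd and invariant under positive scaling. It is positive when $\alpha,\alpha'\ge0$ are not both zero.

It remains to consider $(\alpha,\alpha')=(q,q-1)$ with $q\in(0,1)$. With $r=(1-q)/q$, the integrand is

$$\frac{1-M-rM}{\sqrt{1-N+r^2N}}.$$

Its derivative in $r$ has the sign of $-M(1-N)-rN(1-M)<0$. Hence $U_p(q,q-1)$ is strictly increasing in $q$. It is negative at $q=0$ and positive at $q=1$, so it has a unique zero $\varphi$.

The sign claim follows from $(1-\varphi)q+\varphi(q-1)=q-\varphi$. □

### E.5 Proof of Lemma 5

Independence gives

$$\mathbb Ee^{-rS}=\prod_{j\ge0}\left(1-p(1-e^{-r\beta_2^j})\right).$$

Let $\mathcal E(r)=\int_0^r(1-e^{-y})y^{-1}dy$. Comparing a decreasing sum with its integral gives

$$\mathcal E(r)/h\le\sum_{j\ge0}(1-e^{-r\beta_2^j})\le\mathcal E(r)/h+1.$$

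Also $\mathcal E(r)\ge\log(1+r)$, since $(1-e^{-y})/y\ge1/(1+y)$. This proves the first bound, and integrating it over $r$ proves the second.

The limit follows from $h/a\to1$ and $\log(1-y)=-y(1+O(p))$ for $0\le y\le p$. □
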